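\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\XS}{\underline{\mathcal{X}}}
\newcommand{\US}{\underline{\mathcal{U}}}
\newcommand{\Seq}[1]{\underline{#1}}

\title{Starting in the Infinite Past: \\
A Short Proof Linking Echo States, Fading Memory, and Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Echo states, fading memory, state forgetting, and input forgetting all express that a recurrent neural network responds reliably to its input.
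A theorem of Ortega and Rossmannek relates these notions on compact state spaces.
We give a short and self-contained proof of the whole theorem.
The time at which the network is initialized is treated as a parameter that may take the value $-\infty$.
The echo state property then says that a certain closed projection is bijective, and hence a homeomorphism.
Fading memory and forgetting are both read off from the continuity of its inverse.
\end{abstract}

\section{Introduction}

A recurrent neural network reads a time series one entry at a time and updates its state by a rule $x_t = f(x_{t-1},u_t)$.
In reservoir computing, the map $f$ is left untrained, and learning relies on the state being a dependable function of the inputs read so far.
There are three common ways to ask for this.
The echo state property asks that each infinite input history admit exactly one state history \cite{Jaeger}.
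Fading memory asks that the states depend continuously on the inputs \cite{BoydChua}.
The forgetting properties ask that two copies of the network approach each other when they receive the same inputs for a long time \cite{Jaeger,GO}.

The first equivalences between these requirements go back to Jaeger \cite{Jaeger}, with a correction by Strauss, and were developed further by Manjunath \cite{Man20,Man22}.
Ortega and Rossmannek \cite{OR} sorted the forgetting properties by the direction of time and the degree of uniformity, and they extended the earlier results in one theorem.
Their proof works with the global attractor of a dynamical system on an extended sequence space.
It obtains the existence of solutions from nested compact sets and forgetting from an argument with accumulation points.
Fading memory and the description of the attractor are quoted from \cite{Man20,ORstoch}.

In this work, existence, fading memory, and forgetting come from one source.
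We let the initialization time range over a compact space, by allowing the network to start at time $-\infty$.
Finite runs and echo states then lie in a single closed set, and we project this set onto its parameters.
No attractors, nested sets, subsequences, or set-valued maps appear.
The only tool is that a projection along a compact factor is a closed map, and we include its short proof.
The theorem is stated and proved in Section~\ref{sec_main}, and the argument is compared with earlier ones in Section~\ref{sec_compare}.

\section{Starting in the infinite past}
\label{sec_main}

\subsection{Mathematical framework}

We adopt the notation of \cite{OR}.
Write $\N = \{1,2,\dots\}$ and $\Z_- = \{\dots,-1,0\}$.
Let $(\Xc,d)$ be a metric space, $\Uc$ a Hausdorff space, and $f \colon \Xc \times \Uc \to \Xc$ a continuous map.
All sequence spaces carry the product topology.
The shift $T$ acts on left- and bi-infinite sequences by $(T\Seq{u})_t = u_{t-1}$, and $\tau$ restricts a bi-infinite sequence to $\Z_-$.
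The admissible sequences form non-empty sets $\XS^- \subseteq \Xc^{\Z_-}$, $\US \subseteq \Uc^{\Z}$, and $\US^- \subseteq \Uc^{\Z_-}$ with
\[
	T^{-1}(\XS^-) = \XS^-, \qquad T(\US) = \US, \qquad \US^- = \tau(\US).
\]
In \cite{OR}, it is also assumed that $T^{-1}(\US^-) = \US^-$ and that admissible pasts and futures of inputs can be concatenated.
We need neither assumption.

\subsection{Echo states, fading memory, and forgetting}

A \emph{solution} for an input $\Seq{u} \in \US^-$ is a sequence $\Seq{y} \in \XS^-$ with $y_t = f(y_{t-1},u_t)$ for all $t \in \Z_-$.
The \emph{echo state property (ESP)} holds if each input has exactly one solution.
The \emph{fading memory property (FMP)} holds if, moreover, the resulting solution map $\US^- \to \XS^-$ is continuous.
The time zero entries of solutions form the set $\Rc \subseteq \Xc$ of \emph{reachable} states.

For $x \in \Xc$ and $\Seq{u} \in \US$, put $\psi_0(x,\Seq{u}) = x$ and $\psi_n(x,\Seq{u}) = f(\psi_{n-1}(x,\Seq{u}),u_n)$ for $n \in \N$.
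The distance between two runs after $n$ steps is
\[
	\Delta_n(x,x',\Seq{u}) = d\big( \psi_n(x,\Seq{u}) , \psi_n(x',\Seq{u}) \big).
\]

\begin{definition}[\cite{OR}]
The \emph{state forgetting property (SFP)} and the \emph{shifted state forgetting property (s-SFP)} require, respectively,
\[
	\lim_{n \to \infty} \Delta_n(x,x',\Seq{u}) = 0
	\qquad \text{and} \qquad
	\lim_{n \to \infty} \Delta_n(x,x',T^n\Seq{u}) = 0
\]
for all $\Seq{u} \in \US$ and $x,x' \in \Xc$.
The \emph{input forgetting property (IFP)} and the \emph{shifted input forgetting property (s-IFP)} require the same for $x,x' \in \Rc$ only.
Each of the four is called \emph{state-uniform} if the limit is uniform in $(x,x')$ and \emph{uniform} if it is uniform in $(x,x',\Seq{u})$.
\end{definition}

\begin{remark}
\label{rem_trivial}
A uniform property implies its state-uniform version, which implies the plain one.
Each form of state forgetting implies the same form of input forgetting, since $\Rc \subseteq \Xc$.
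A uniform property is equivalent to its shifted counterpart, since $T^n(\US) = \US$.
\end{remark}

\subsection{Main result}

The main theorem of \cite{OR} is stated there as a diagram.
Its black arrows are those of Remark~\ref{rem_trivial}.
Its blue, green, and purple arrows are covered by parts (i), (ii), and (iii) below, respectively.

\begin{theorem}[Ortega and Rossmannek]
\label{thm_main}
\leavevmode
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item
If $\XS^-$ is compact, then the ESP, the state-uniform s-SFP, and the state-uniform s-IFP are equivalent, and they imply the FMP.
\item
If $\XS^-$ and $\US$ are compact, then these three properties are also equivalent to each of the uniform SFP, the uniform IFP, the uniform s-SFP, and the uniform s-IFP.
\item
None of the SFP, IFP, s-SFP, and s-IFP implies its state-uniform version, even if all spaces are compact and connected.
\end{enumerate}
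\end{theorem}

\subsection{Technical details}

We use the following textbook fact, which goes back to Kuratowski; see \cite[Section 3.1]{Engelking}.

\begin{lemma}
\label{lem_closed}
If $P$ is a topological space and $C$ is compact, then the projection $P \times C \to P$ is a closed map.
\end{lemma}

\begin{proof}
Let $p$ lie outside the image of a closed set $F$.
Cover $\{p\} \times C$ by finitely many open boxes $V_i \times W_i$ that miss $F$ and have $p \in V_i$.
Then $\bigcap_i V_i$ is a neighborhood of $p$ that misses the image of $F$.
\end{proof}

From now on, let $\XS^-$ be compact.
Since $T^{-1}(\XS^-) = \XS^-$, any finite string of states can be appended to an element of $\XS^-$.
Thus $\XS^-$ is dense as well as closed in $\Xc^{\Z_-}$.
It follows that $\XS^- = \Xc^{\Z_-}$ and that $\Xc$ is compact.

Let $\Nb = \N \cup \{\infty\}$ be the one-point compactification of $\N$, and let $P = \Nb \times \Xc \times \US^-$.
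Call $\Seq{y} \in \XS^-$ a \emph{trajectory} for the parameter $(n,x,\Seq{u}) \in P$ if, for all $t \in \Z_-$,
\begin{equation}
\label{eq_traj}
	y_t =
	\begin{cases}
		x & \text{if } t \leq -n, \\
		f(y_{t-1},u_t) & \text{if } t > -n.
	\end{cases}
\end{equation}
For $n < \infty$, there is exactly one trajectory: it waits at $x$ until time $-n$ and then follows the input.
For $n = \infty$, the first case never occurs, so the trajectories are the solutions for $\Seq{u}$, whatever $x$ is.

\begin{lemma}
\label{lem_key}
Every input has at least one solution.
If the ESP holds, then the map $Y \colon P \to \XS^-$ that sends a parameter to its unique trajectory is continuous.
\end{lemma}

\begin{proof}
Let $G \subseteq P \times \XS^-$ be the set of all $(n,x,\Seq{u},\Seq{y})$ that satisfy \eqref{eq_traj} for every $t$.
For fixed $t$, the set $\{n \in \Nb : t \leq -n\}$ is open and closed, so both sides of \eqref{eq_traj} are continuous maps $P \times \XS^- \to \Xc$.
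Hence $G$ is closed, and the projection $\pi \colon G \to P$ is a closed map by Lemma~\ref{lem_closed}.
Its image is closed and contains the dense set of parameters with $n < \infty$.
So $\pi$ is surjective, which at $n = \infty$ is the first claim.
Under the ESP, $\pi$ is also injective.
A closed bijection has a continuous inverse, and $\pi^{-1}(p) = (p,Y(p))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}.(i) and (ii)]
Assume the ESP.
For any $x$, the solution map is $Y(\infty,x,\cdot)$, so the FMP holds by Lemma~\ref{lem_key}.
Let $Y_0$ be the time zero entry of $Y$, so that $Y_0(n,x,\tau\Seq{u}) = \psi_n(x,T^n\Seq{u})$ for $n < \infty$.
Given a compact set $K \subseteq \US$ and $\epsilon > 0$, the set
\[
	\big\{ (n,x,x',\Seq{u}) \in \Nb \times \Xc \times \Xc \times K :
	d\big( Y_0(n,x,\tau\Seq{u}) , Y_0(n,x',\tau\Seq{u}) \big) \geq \epsilon \big\}
\]
is closed and has no point with $n = \infty$.
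By Lemma~\ref{lem_closed}, its projection to $\Nb$ is a closed set that omits $\infty$, and is therefore finite.
This says that $\Delta_n(x,x',T^n\Seq{u}) \to 0$ uniformly on $\Xc \times \Xc \times K$.
Singletons $K$ give the state-uniform s-SFP.
If $\US$ is compact, then $K = \US$ gives the uniform s-SFP.
The other forgetting properties in (i) and (ii) follow by Remark~\ref{rem_trivial}.

By the same remark, every forgetting property in (i) and (ii) implies the state-uniform s-IFP.
It remains to deduce the ESP from the latter.
Solutions exist by Lemma~\ref{lem_key}.
Let $\Seq{y},\Seq{y}'$ be two solutions for $\tau\Seq{u}$, where $\Seq{u} \in \US$.
For each $k \geq 0$, the sequences $T^k\Seq{y}$ and $T^k\Seq{y}'$ are solutions for $\tau T^k\Seq{u}$, so all entries of $\Seq{y}$ and $\Seq{y}'$ are reachable.
Therefore,
\[
	d(y_{-k},y'_{-k})
	= \Delta_n\big( y_{-k-n},y'_{-k-n},T^n(T^k\Seq{u}) \big)
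	\leq \sup_{x,x' \in \Rc} \Delta_n\big( x,x',T^n(T^k\Seq{u}) \big)
	\xrightarrow[n \to \infty]{} 0,
\]
and $\Seq{y} = \Seq{y}'$.
\end{proof}

One example proves all four statements of part (iii).

\begin{example}
\label{ex_circle}
Let $\Xc = \R \cup \{*\}$ be the one-point compactification of $\R$, metrized as a circle.
Take $\XS^- = \Xc^{\Z_-}$ and any input spaces, for instance $\Uc = [0,1]$ and $\US = \Uc^{\Z}$.
Define $f(x,u) = x+1$, with $*$ fixed.
Then $\psi_n(x,\Seq{u}) = x+n$ does not depend on $\Seq{u}$ and tends to $*$ for every $x$.
So the SFP, IFP, s-SFP, and s-IFP all hold.
Every state $x$ is reachable through the solution $y_t = x+t$, and $\Delta_n(-n,*,\Seq{u}) = d(0,*) > 0$ for all $n$ and $\Seq{u}$.
So none of the four properties is state-uniform.
\end{example}

\section{Comparing proofs}
\label{sec_compare}

That compactness turns uniqueness into convergence is a classical principle.
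It underlies the earlier proofs as well as ours, and it is stated explicitly and applied repeatedly in the recent continuous-time theory of \cite[Section 3]{AOR}.
The last step of Lemma~\ref{lem_key} is its usual form, the closed graph theorem for maps into a compact space.
Viewing a limit as continuity on $\Nb$ is also standard, and the related device of placing finite and infinite words in one space is familiar from fractal geometry \cite{Barnsley}.
What is new here, to our knowledge, is the use of \eqref{eq_traj} to make one application of the principle serve the entire theorem.
We now indicate which steps this removes.

\subsection{Attractors \`a la Ortega and Rossmannek}

The proof in \cite{OR} lifts $f$ to a map $\varphi$ on $\XS^- \times \US$ and uses four facts:
the global attractor of $\varphi$ corresponds to the set of solutions;
its fibers are non-empty;
the accumulation points of ever longer runs lie in it;
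and the ESP implies the FMP.
The first and the last are proved in \cite{ORstoch}, within a broader theory of set-valued maps and abstract dynamical systems.
In our proof, the first fact is not needed, because at $n = \infty$ equation \eqref{eq_traj} is the definition of a solution.
The other three are replaced together by Lemma~\ref{lem_key}.

Two elementary steps are taken over from \cite{OR}.
One is the estimate that derives uniqueness from the state-uniform s-IFP.
The other is Example~\ref{ex_circle}, which is their circle map $x \mapsto x^2$ in a coordinate that turns it into a translation.

\subsection{Shrinking images \`a la Jaeger and Manjunath}

Jaeger \cite[Proposition 1]{Jaeger} proved the equivalence of the ESP with three of the forgetting properties for compact sets of states and inputs.
Manjunath \cite{Man20,Man22} allows metric input spaces and studies the nested sets $\psi_n(\Xc,T^n\Seq{u})$.
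In \cite{Man22}, their intersection is identified with their Hausdorff limit and with the set of time zero entries of solutions.
It is then shown to be upper semicontinuous in the input, and continuous where it is a singleton.
Uniform attraction for compact input spaces is a further theorem.

The same sets occur for weakly hyperbolic iterated function systems.
Assuming that they shrink to points and that $\Uc$ is compact and metric, Arbieto, Junqueira, and Santiago \cite[Lemmas 2.1, 2.2, and 2.7]{AJS} prove in turn that the diameters are continuous in the input, that they vanish uniformly, and that the limit point is continuous in the input.
Their second step can be shortened with Dini's theorem.
Even then, a proof of Theorem~\ref{thm_main} along these lines has to relate the intersection to solutions, pass from the intersection to the diameters, control the dependence of the diameters on the input, and derive the FMP.
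These intermediate statements do not arise in our proof, which works with whole trajectories throughout and needs no metric on $\Uc$.

\section{Conclusion}

On a compact state space, the ESP makes the trajectory a jointly continuous function of the initialization time, the initial state, and the input, up to and including initialization in the infinite past.
Continuity in the input at $n = \infty$ is fading memory.
Continuity as $n \to \infty$ is forgetting, and it is uniform over compact sets of inputs.
Together with the uniqueness estimate and the translation of the circle, this gives the theorem of Ortega and Rossmannek in full.

\end{document}
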